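# Few Cases, Many Readings: Fractional-Exponential Limits of Symmetry Certificates

Claude

*Autonomous unpublished manuscript*

## Abstract

If a symmetry reduces a system's states to a short list of cases, can every input-removal audit be run efficiently on that list? We study Boolean inputs, an arbitrary group of input permutations, and a model supplied as one row per state orbit.

Checking that the retained inputs preserve the decision takes polynomial time for every group. So does finding a smallest preserving set.

Partial readings behave differently. Let $M(K)$ be the largest number of orbits on three-letter strings among permutation groups with at most $K$ orbits on two-letter strings. We prove, unconditionally, that $M$ eventually lies between two fractional iterates of the exponential function, of orders strictly between zero and one.

The same growth governs three audits of a proposed input set: whether it is sufficient and every reading can occur, whether every reading has one conditional winner, and whether some reading determines the response. Each can be solved in fractional-exponential time. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, each also requires fractional-exponential time, even with two actions. We do not show that the upper and lower orders coincide.

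## 1 Introduction

Five interchangeable radios each report a six-bit channel and a two-bit status. A controller that treats the radios alike need not be tested on all $2^{40}$ reports. One report for each multiset of five bytes is enough, giving
$$\binom{260}{5}=9{,}525{,}431{,}552$$
cases. Now disconnect the status field of one radio. The controller sees less, but the missing field marks that radio. Among the readings with five different channels alone, there are
$$5\cdot4^4\binom{64}{5}=9{,}759{,}375{,}360$$
that no relabelling identifies. Removing a field has increased the number of cases.

**Symmetry is one way to make an audit affordable.** Simas [1] shows that input-removal audits are hard for circuit-defined models, and identifies structure that helps. When the utility is invariant under all coordinate permutations, sufficiency can be checked on orbit representatives [1, Proposition 4.3]. That certificate covers one kind of symmetry and one audit. We ask how far it extends to other groups and to the other audits in [1].

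**Preservation needs only the state orbits.** A failed deletion is witnessed by two states. The positions where they differ form another Boolean string, so a table indexed by state orbits can also index the failures. This gives a polynomial-time preservation audit for every permutation group.

**The small excess can be amplified.** Audits about individual readings concern strings over $\{0,1,*\}$. In the radio example, these outnumber the states by a few percent. Placing independent systems side by side turns the ratio into a polynomial gap. Making many copies of a system interchangeable then roughly exponentiates both counts. Repeating this step keeps the number of readings a fixed fraction of one exponentiation ahead of the number of states.

The resulting function exceeds every quasipolynomial, and composing it with itself a fixed number of times eventually exceeds $2^K$. The extra readings can encode independent choices, so they obstruct all algorithms, assuming $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$. We also show that no permutation group gets more than a fixed fraction, less than one, of an exponentiation ahead.

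**Reading route.** Section 2 fixes the audits and the growth scale. Section 3 gives the algorithms. Section 4 states the two main theorems and compares them with earlier work. Section 5 proves the lower bounds, and Section 6 proves the upper bounds.

## 2 What an Audit Under Symmetry Must Decide

### 2.1 Questions About Pairs and Questions About Fibers

We use the audits of [1] on Boolean inputs. A state is a string $x\in\{0,1\}^n$, also viewed as a subset of $[n]$. Actions come from a finite list. The utility is $U(a,x)$, the set of best actions is $\operatorname{Opt}(x)$, and $P$ is a distribution on states.

An *interface* is a set $I\subseteq[n]$ of retained inputs. Fixing their values gives an *$I$-fiber*, which we also write as a string over $\{0,1,*\}$.

Given a set of admitted states, $I$ is *sufficient* if admitted states that agree on $I$ have the same $\operatorname{Opt}$. Admitting exactly the support of $P$ gives preservation on supported states [1, Theorem 6.15].

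**Definition 2.1 (Fiber Audits).** Admit all states and supply an interface $I$.

1. *Sufficiency with coverage* asks whether $I$ is sufficient and every $I$-fiber has positive probability.
2. *Decisiveness* asks whether, on every $I$-fiber $F$, exactly one action maximizes $\sum_{x\in F}P(x)U(a,x)$.
3. *Some-observation sufficiency* asks whether $\operatorname{Opt}$ is constant on some $I$-fiber.

### 2.2 Orbit Tables

For $G\le\operatorname{Sym}(n)$, let $k_q(G)$ be the number of its orbits on length-$n$ strings over $q$ letters. Thus $k_2$ counts states up to symmetry, and $k_3$ counts fibers up to symmetry. Weight is invariant, so $k_2(G)\ge n+1$. For real $K\ge2$, the following maximum over groups of all degrees is therefore finite:
$$M(K)=\max\{k_3(G):k_2(G)\le K\}.$$

**Definition 2.2 (Orbit Table).** An *orbit table* gives generators for $G\le\operatorname{Sym}(n)$ and one state from each orbit. For each listed state it gives an admission flag, a dyadic probability, and dyadic utilities. These values extend to the whole orbit, and the resulting probabilities sum to one. We write $\Lambda$ for the total input length. The proposed interface need not be invariant under $G$.

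A group is *nested* if it is built from trivial groups using two operations. A direct product acts on disjoint sets of inputs. A wreath product $H\wr\operatorname{Sym}(m)$ permutes $m$ blocks and applies an element of $H$ independently within each.

### 2.3 Growth Between Polynomial and Exponential

Logarithms have base two. Define a continuous increasing bijection $\lambda:[1,\infty)\to[0,\infty)$ by
$$\lambda(x)=x-1\quad(1\le x\le2),\qquad \lambda(x)=1+\lambda(\log x)\quad(x\ge2).$$
The *fractional exponential of order $\theta$* is
$$E_\theta(x)=\lambda^{-1}(\lambda(x)+\theta),$$
defined whenever $\lambda(x)+\theta\ge0$. We have $E_0(x)=x$, $E_1(x)=2^x$, and $E_\theta\circ E_\eta=E_{\theta+\eta}$. In particular, applying $E_{1/2}$ twice gives $2^x$.

**Lemma 2.3 (Polynomial Losses Are Negligible).** For all $\varepsilon>0$ and $C\ge1$, eventually $2^{(\log x)^C}\le E_\varepsilon(x)$. Consequently, $E_{1-\varepsilon}(x)=2^{x^{o(1)}}$, and $E_{-1/2}(x)$ eventually exceeds every fixed power of $\log x$.

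*Proof.* The logarithm has slope below one on $[2,\infty)$. Induction over the defining intervals shows that $\lambda$ is 1-Lipschitz. Taking four logarithms gives
$$\lambda\bigl(2^{(\log x)^C}\bigr)-\lambda(x)\le\log\Bigl(1+\frac{\log C}{\log\log\log x}\Bigr)\longrightarrow0.$$
This proves the first claim, and inversion gives $E_{-\varepsilon}(x)=x^{o(1)}$. For the rest, use $E_{1-\varepsilon}(x)=2^{E_{-\varepsilon}(x)}$ and $E_{-1/2}(x)=E_{1/2}(\log x)$. ∎

## 3 Algorithms on Orbit Representatives

An auditor must first be able to find the row that describes a given string. The following is a form of Schmalz's ladder method [2]. We include the proof for its running-time bound.

**Lemma 3.1 (Listing and Recognizing Orbits).** Let $q\in\{2,3\}$. From generators of $G$, one can list orbit representatives for $q$-letter strings and find the representative of any given string. The time is polynomial in the input length and $k_q(G)$.

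*Proof.* View a binary string as its set of ones, and a partial assignment as its set of position–value pairs. Both families are closed under taking subsets.

We proceed by set size $j$, starting with the empty set. At each size we obtain representatives, generators for their stabilizers, and a procedure that moves any set to its representative by an explicit group element. Point orbits and point stabilizers, with short generating sets, are computed in polynomial time by the Schreier–Sims algorithm [3].

A *flag* is a pair $(X,x)$ with $x\in X$ and $|X|=j+1$. For each representative $R$ of size $j$, choose one point $y$ from each stabilizer orbit of points that extend $R$ within the family. The flags $(R\cup\{y\},y)$ represent every flag orbit exactly once. List them in some order. Any flag $(X,x)$ can be moved to its listed flag by one size-$j$ call on $X\setminus\{x\}$, followed by a stabilizer element.

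For each listed flag $(X,x)$, do this to every flag $(X,x')$. Let $(X^*,x^*)$ be the earliest listed flag obtained. It depends only on the orbit of $X$. Make $X^*$ the representative, and store an element taking $X$ to $X^*$. The stabilizer of $X^*$ is generated by the stabilizer of $(X^*,x^*)$ and the elements just found that carry flags $(X^*,x')$ to $(X^*,x^*)$.

The size-$(j+1)$ procedure picks any $x\in X$, moves $(X,x)$ to its listed flag, and applies the stored element. It makes only one recursive call. There are at most $2n\,k_q(G)$ listed flags in total. ∎

### 3.1 Conflicting Pairs

There may be far more orbits of pairs than of states. We avoid listing them by counting only their difference sets.

**Theorem 3.2 (Preservation Is Polynomial for Every Group).** Given an orbit table, one can test whether an interface is sufficient, and find a smallest sufficient interface, in time polynomial in $\Lambda$.

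*Proof.* For a function $f$ on subsets of $[n]$, put
$$(\partial f)(X)=\sum_{i\in X}f(X\setminus\{i\}),\qquad (Zf)(X)=\sum_{Y\subseteq X}f(Y).$$
The operator $\partial$ and its transpose preserve invariant functions. Lemma 3.1 evaluates either one with at most $n$ lookups per representative. Since $Z=\sum_{j=0}^n\partial^j/j!$, we can also apply $Z$ and $Z^{\mathsf T}$.

Let $\Delta$ multiply $f(X)$ by $(-2)^{|X|}$. The identity $\sum_{T\subseteq X\cap Y}(-2)^{|T|}=(-1)^{|X\cap Y|}$ shows that $W=Z\Delta Z^{\mathsf T}$ is the Walsh–Hadamard transform.

Let $f_a$ indicate the admitted states where $a$ is optimal, and let $g_a$ indicate the other admitted states. By the convolution formula,
$$c=2^{-n}W\Bigl(\sum_a(Wf_a)(Wg_a)\Bigr)$$
is nonnegative. It is positive at $X$ exactly when two admitted states with different optimal sets differ precisely on $X$. Thus $I$ is sufficient if and only if $(Zc)([n]\setminus I)=0$.

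A smallest interface is the complement of a largest representative at which $Zc$ vanishes. All intermediate integers have polynomial length. ∎

With only query access to $\operatorname{Opt}$, the dependence on $k_2(G)$ is necessary. Admit all states and suppose every evaluation returns the same response. Changing the response on one unvisited orbit makes every input necessary, because flipping a bit leaves that orbit. A deterministic audit must therefore visit every orbit before accepting a deletion.

### 3.2 Whole Fibers

**Proposition 3.3 (Scanning the Fiber Orbits).** Each fiber audit can be solved in time polynomial in $\Lambda$ and $k_3(G)$.

*Proof.* List the orbits on $\{0,1,*\}^n$ and process them by increasing number of stars. For each representative, record its probability, its score for each action, and either its common optimal set or the label "mixed."

A string without stars is looked up in the table. Otherwise, replace one star by zero and by one, and combine the two records.

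An orbit contains an $I$-fiber exactly when its representative's set of assigned positions lies in the orbit of $I$. Lemma 3.1 tests this condition. The records of those orbits decide all three audits. ∎

## 4 How Far Orbit Representatives Reach

### 4.1 Counting Readings and Auditing Them

For the full symmetric group, $k_2=n+1$ and $k_3=\binom{n+2}2$, so Proposition 3.3 is polynomial. The first theorem describes the worst case over all groups.

**Theorem 4.1 (A Third Letter Costs a Fraction of an Exponential).** There are constants $0<\alpha\le\beta<1$ such that, for all sufficiently large $K$,
$$E_\alpha(K)\le M(K)\le E_\beta(K).$$
The lower bound holds already for nested groups.

The second theorem concerns every algorithm, including those that never list the fiber orbits. Write $\mathsf{SUBEXP}=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$.

**Theorem 4.2 (The Cost of a Fiber Audit).** The constants in Theorem 4.1 can be chosen so that each of the three fiber audits on orbit tables has the following properties.

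1. It can be solved in deterministic time $O(E_\theta(\Lambda))$ for every $\theta>\beta$.
2. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, it cannot be solved in deterministic time $O(E_\theta(\Lambda))$ for any $0<\theta<\alpha$.

The lower bound holds with nested groups, two actions, utilities in $\{0,1\}$, and a unique best action at every state. For decisiveness, the distribution is uniform.

| Question | Circuit input [1] | Orbit table, arbitrary group |
|---|---|---|
| Is this interface sufficient? | coNP-complete | Polynomial |
| Does a sufficient interface fit a budget, when states may be missing? | $\Sigma_2^P$-complete | Polynomial |
| Is this interface sufficient with coverage? | $\Pi_2^P$-complete | Fractional-exponential |
| Is this interface decisive? | $\operatorname{co}(\mathsf{NP}^{\mathsf{PP}})$-complete | Fractional-exponential |
| Does some reading determine the response? | $\Sigma_2^P$-complete | Fractional-exponential |

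*Table 1. The last three entries refer to Theorem 4.2. Their lower bounds assume $\mathsf{NP}\not\subseteq\mathsf{SUBEXP}$. Under that assumption, these audits are neither NP-hard nor solvable in quasipolynomial time.*

### 4.2 Relation to Existing Results

Clote and Kranakis [4] relate the complexity of a Boolean function to its invariance group. Babai, Beals, and Takácsi-Nagy [5] bound the circuit complexity of invariant functions in terms of the number of state orbits. Their task is to evaluate the function at one state. A fiber audit quantifies over partial assignments.

Babai and Pyber [6] show that a group with few orbits on subsets must have large alternating composition factors. Section 6 begins from the same principle and uses the classical commutator technique of Bochert [7]. Iterated wreath products are also standard examples in this subject. We know of no earlier fractional-exponential bound relating $k_3$ to $k_2$.

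In lifted inference, Niepert and Van den Broeck [8] obtain tractability from exchangeability, and Holtzen, Millstein, and Van den Broeck [9] compute with orbit representatives. Evidence is well known to break symmetry. Theorem 4.2 bounds the cost of asking about all possible evidence on a given set of inputs.

The operators in Theorem 3.2 are the usual up and down operators on a quotient of the Boolean lattice [10]. The menus of Section 5 adapt the cover-free families of Kautz and Singleton [11]. Fractional iteration is treated by Szekeres [12], and Miltersen, Vinodchandran, and Watanabe [13] use it for circuit lower bounds. Here it appears in both the upper and the lower bound.

We do not assume the Exponential Time Hypothesis, whose refutation has been announced. Our assumption follows from the Satisfiability Hypothesis discussed in [14], which excludes time $2^{L^{1-\varepsilon}}$ for satisfiability of length-$L$ formulas.

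## 5 Nested Symmetry Multiplies the Readings

A large count does not by itself make an audit hard. We need readings that an invariant test can single out two at a time, since each test will represent an edge of a graph.

**Definition 5.1 (Menu).** A *menu* consists of a group $H\le\operatorname{Sym}(b)$, an interface $J\subseteq[b]$, and $J$-fibers $F_1,\ldots,F_N$, called its *entries*. Put $T_u=\bigcup_{h\in H}hF_u$. Every $J$-fiber $F$ has a *name* $\nu(F)\in[N]$, with $\nu(F_u)=u$, and we require
$$F\subseteq T_u\cup T_v\quad\Longrightarrow\quad\nu(F)\in\{u,v\}\tag{1}$$
for all $u,v\in[N]$, including $u=v$. The *cost* of the menu is $k_2(H)$.

Distinct entries lie in distinct orbits, so $k_3(H)\ge N$. We may discard entries and give any surviving name to the fibers that carried their names. Condition (1) still holds.

### 5.1 The Radios Supply the First Menu

**Lemma 5.2 (More Entries Than State Orbits).** There is a menu on 40 bits with a nested group, $N_*=5\cdot4^4\binom{64}5$ entries, and cost $\kappa_*=\binom{260}5<N_*$.

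*Proof.* Let $\operatorname{Sym}(5)$ permute the five bytes from the introduction. Retain everything except the first status field.

A fiber with five distinct channels has a *description*: the channel whose status is hidden, and the set of the other four bytes. There are $N_*$ descriptions. Choose one entry for each, and name such fibers by their descriptions. A fiber with a repeated channel meets no $T_u$, so its name is arbitrary.

A fiber with distinct channels meets four state orbits, which its description determines. Two different descriptions share at most one orbit. Indeed, if they share an orbit, they have the same channels and must hide the status at different channels. Each then specifies the status that the other hides.

A fiber named neither $u$ nor $v$ therefore has at most two of its four states in $T_u\cup T_v$. ∎

### 5.2 Two Operations Preserve Menus

**Lemma 5.3 (Combining Menus).**

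1. Menus with $N,N'$ entries and costs $\kappa,\kappa'$ give a menu with $NN'$ entries and cost $\kappa\kappa'$, using the direct product of their groups.
2. A menu with group $H$, $2m$ entries, and cost $\kappa$ gives a menu with group $H\wr\operatorname{Sym}(m)$, $\binom{2m}m$ entries, and cost at most $(m+1)^\kappa$.

*Proof.* For the first operation, take products of entries and pairs of names. Consider a fiber whose name differs from two given entries. Assign each of those entries to a factor in which the names differ. In each factor, (1) supplies a point of the fiber outside the at most two assigned sets $T_u$. The resulting state avoids the sets belonging to both product entries.

For the second operation, retain $J$ in each of $m$ blocks. For each $m$-element set $X\subseteq[2m]$, take the entry $\prod_{u\in X}F_u$. Name a fiber by the set of its blocks' names if these are distinct, and arbitrarily otherwise.

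Suppose a fiber is named neither $X$ nor $Y$. Then some $u\in X$ and some $v\in Y$ are absent from its blocks' names. By (1), the fiber contains a state with every block outside $T_u\cup T_v$. Every state in $T_X$ has a block in $T_u$, and every state in $T_Y$ has a block in $T_v$. The chosen state therefore lies in neither set.

Finally, a state orbit is a multiset of $m$ orbits of $H$. There are at most $(m+1)^\kappa$ such multisets. ∎

### 5.3 Repetition Keeps a Fractional Lead

Put $\gamma=\log\kappa_*/\log N_*<1$ and $c=(1-\gamma)/2$. The exponent $1-c$ below leaves room for the logarithmic loss at each step.

**Lemma 5.4 (Large Menus of Small Cost).** There are constants $0<\alpha\le1/2$ and $N_0$ with the following property. For every integer $N\ge N_0$, some menu has a nested group, $N$ entries, and cost
$$\kappa(N)\le y(N)^{1-c},\qquad\text{where } y(N)=E_{-\alpha}(N/3).\tag{2}$$
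It has $O(N)$ bits. Its generators and interface can be constructed, and membership in each $T_u$ can be tested, in time polynomial in $N$.

*Proof.* Using Lemma 2.3, choose an integer $N_0$ such that every $N\ge N_0$ satisfies
$$\kappa_*N^\gamma\le(N/6)^{1-c},\qquad \tfrac23\lceil\log N\rceil\le\log(N/3),\qquad 2\lceil\log N\rceil^2<N,$$
and
$$1+\log(N+1)\le(1-c)\,E_{-1/2}(N/3)^c.\tag{3}$$
Next choose $0<\alpha\le1/2$ so small that $y(N)\ge N/6$ for the finitely many integers $N_0\le N\le2^{N_0}$. Since $\alpha\le1/2$, inequality (3) also holds with $y(N)$ in place of $E_{-1/2}(N/3)$.

For $N\le2^{N_0}$, take the least direct power of the radio menu with at least $N$ entries, and discard the surplus. Its cost is at most $\kappa_*N^\gamma$, which proves (2).

For larger $N$, put $m=\lceil\log N\rceil$, so that $N_0\le2m<N$. Apply Lemma 5.3(2) to the menu with $2m$ entries. Split $[2m]$ into pairs, and keep $N$ of the $2^m$ sets that choose one element from each pair. Induction and (3), applied at $2m$, give
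$$\log\kappa(N)\le y(2m)^{1-c}\log(m+1)\le(1-c)\,y(2m).$$
Moreover,
$$y(2m)=E_{-\alpha}(2m/3)\le E_{-\alpha}(\log(N/3))=\log y(N).$$
Together these prove (2).

The number of bits satisfies $b(N)=m\,b(2m)$, so $2m^2<N$ gives $b(N)=O(N)$. Generators and interfaces are constructed recursively from finitely many base cases. A state belongs to $T_X$ exactly when its blocks can be matched to the elements $u\in X$ so that each lies in its $T_u$. This takes $m^2$ recursive tests and one bipartite matching, for polynomial total time. ∎

*Proof of the lower bound in Theorem 4.1.* For large $K$, take $N=\lceil E_\alpha(K)\rceil$. Then $y(N)\le K$. The group from Lemma 5.4 has $k_2\le K$ and $k_3\ge N$. ∎

### 5.4 One More Level Encodes Vertex Cover

The menu entries now stand for vertices. A reading chooses one entry in each block, and it avoids a designated set of states only when those choices cover every edge.

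*Proof of Theorem 4.2(2).* Take a Vertex Cover instance with vertex set $[N]$ and budget $1\le m\le N$. Add isolated vertices if necessary so that $N\ge N_0$. Use the menu of Lemma 5.4, with group $H$ and interface $J$.

Let $G=H\wr\operatorname{Sym}(m)$ act on $n$ bits, and let $I$ retain $J$ in every block. Define the invariant set
$$B=\{x:\text{for some edge }uv,\text{ no block of }x\text{ lies in }T_u\cup T_v\}.$$
An $I$-fiber is a product of $m$ block fibers. It misses $B$ exactly when, for every edge $uv$, one of its block fibers is contained in $T_u\cup T_v$. In that case, (1) shows that the block names form a vertex cover. Conversely, the entries of a cover, padded to $m$ blocks, give a fiber that misses $B$. Hence
$$\text{some }I\text{-fiber misses }B\quad\Longleftrightarrow\quad\text{a vertex cover of size at most }m\text{ exists}.\tag{4}$$

Add one input $r$, fixed by the group. Use actions $0,1$ and utility $U(a,(x,r))=\mathbf1[a=f(x,r)]$, with the following choices.

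* **Coverage.** Retain $I\cup\{r\}$ and put $f=r$, so the interface is sufficient. Set $P(x,1)=2^{-n-1}\mathbf1_B(x)$ and $P(x,0)=2^{-n}-P(x,1)$. As in [1, Theorem 6.29], the extra bit gives dyadic normalization without counting. A fiber of probability zero exists exactly when some $I$-fiber misses $B$.
* **Decisiveness.** Retain $I$, use the uniform distribution, and put $f=r\vee\mathbf1_B(x)$. On $F\times\{0,1\}$, the two scores differ by $2^{-n}|F\cap B|$. They tie exactly when $F$ misses $B$.
* **Some observation.** Retain $I$ and put $f=r\wedge\mathbf1_B(x)$. The response is constant on $F\times\{0,1\}$ exactly when $F$ misses $B$.

By (4), each audit decides the Vertex Cover instance. Let $K$ be the number of state orbits, including the extra bit. Equations (2) and (3) give
$$\log K\le1+\kappa(N)\log(N+1)\le y(N),\qquad\text{so}\qquad K\le E_{1-\alpha}(N).$$
Lemma 3.1 lists these orbits, and Lemma 5.4 evaluates $B$ on each representative. Thus the orbit table can be written in time polynomial in $N$ and $K$. By Lemma 2.3, this time and $\Lambda$ are eventually at most $E_{1-\alpha+\varepsilon}(N)$ for every $\varepsilon>0$.

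Suppose one audit runs in time $O(E_\theta(\Lambda))$ with $0<\theta<\alpha$. Taking $\varepsilon=(\alpha-\theta)/2$ solves Vertex Cover in time
$$O(E_{1-\varepsilon}(N))=2^{N^{o(1)}}.$$
Vertex Cover is NP-complete, so $\mathsf{NP}\subseteq\mathsf{SUBEXP}$. ∎

## 6 No Group Reaches a Full Exponential

The construction gained its readings from many interchangeable copies of a smaller system. We now show that, apart from small factors, every group with few state orbits gains its readings this way.

We use three published facts.

* A primitive group of degree $D$ that does not contain $\operatorname{Alt}(D)$ has order less than $50D^{\sqrt D}$ [15].
* Suppose a subgroup of a product of nonabelian finite simple groups projects onto every factor. Then it is a direct product of full diagonal subgroups, one for each class of a partition of the factors (Scott's lemma [16]).
* For $D>6$, every automorphism of $\operatorname{Alt}(D)$ is conjugation by a unique element of $\operatorname{Sym}(D)$ [7].

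Throughout this section, $k_2(G)\le K$ and $L=\log K$, with $K$ larger than a suitable absolute constant. A permutation is *supported on* a set if it fixes every point outside that set.

### 6.1 Few State Orbits Force Interchangeable Cells

**Lemma 6.1 (Banks and Cells).** There is a subgroup $G_1\le G$ with $k_2(G_1)\le K^2$, and a partition of the inputs into a remainder and at most $L$ *banks*, with the following properties.

1. The remainder is a union of at most $L$ orbits of $G$, each of size at most $L^4$.
2. Bank $i$ is divided into $D_i$ *cells* of a common size $b_i\le L^2$.
3. $G_1$ preserves each bank and permutes its cells. Its action on all the cells contains $\prod_i\operatorname{Alt}(D_i)$.

*Proof.* Distinct unions of input orbits are inequivalent, so $G$ has at most $L$ input orbits. Put those of size at most $L^4$ into the remainder.

On each other orbit, take an unrefinable chain of invariant partitions, from one class down to singletons. Let the last partition with at most $L$ classes define $r$ provisional banks. Let the next partition define provisional cells.

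An invariant partition into $t$ classes of size $b$ gives $\binom{t+b}t\ge2^{\min(t,b)}$ multisets of class weights. Different multisets belong to different state orbits. There are more than $L$ cells, so each has size at most $L$. Every bank therefore has $D>L^2$ cells.

The stabilizer of a bank acts primitively on its cells. Two nonempty unions of these cells that are equivalent under $G$ are equivalent under that stabilizer. The primitive action therefore has at most $K$ orbits on subsets. Its order is at least $2^D/K>2^{D-\sqrt D}$, so it contains $\operatorname{Alt}(D)$.

The bank weights on this input orbit take at least $(D/r)^r\ge L^r$ multisets. If there are $s$ banks over all input orbits, it follows that $L^s\le K$, and in particular $s\le L$.

Let $G_1$ be the kernel of the action on banks. Its index is at most $s!\le L^s\le K$, so $k_2(G_1)\le K^2$. On the cells of a bank, it induces a normal subgroup of index at most $K<D!/2$ in an alternating or symmetric group. That subgroup contains $\operatorname{Alt}(D)$.

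Consider the action of $G_1$ on all cells. Its derived subgroup lies in the product of the alternating groups and projects onto each factor. By Scott's lemma, the banks fall into classes, with one diagonal alternating group acting on each class. Match the cells across each class so that this group acts identically on all its banks.

An element of $G_1$ normalizes each diagonal group. It therefore induces the same automorphism of $\operatorname{Alt}(D)$ on matched banks, and hence the same permutation of their cells. So $G_1$ preserves the matching. Merge the banks in each class, and merge their matched cells. The new cells have size at most $sL\le L^2$, and property 3 holds. ∎

### 6.2 One Smaller Group Controls Both Counts

The group need not act independently inside different cells. We isolate the maps that it can apply to one cell while disturbing few others. Call a bank *large* if it has $D\ge L^6$ cells.

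**Lemma 6.2 (The Group Inside a Cell).** Consider a large bank with $D$ cells of size $b$. There is a group $H\le\operatorname{Sym}(b)$ with
$$k_2(H)\le1+\frac{6L}{\log D}\tag{5}$$
such that the subgroup of $G_1$ supported on this bank has at most
$$(D+1)^{k_3(H)}\,2^{O(L^6)}\tag{6}$$
orbits on three-letter colorings of the bank.

*Proof.* Choose a prime $p$ with $L^4<p\le2L^4$.

*Elements of small support.* For any $p$-cycle of cells in the bank, some element of $G_1$ induces that cycle and fixes all other cells setwise. Raise it to a power congruent to one modulo $p$ and divisible by the part of its order coprime to $p$. The result induces the same cycle and has $p$-power order. Every other cell and every orbit in the remainder has fewer than $p$ points, so it is fixed pointwise. The element is therefore supported on the $p$ chosen cells.

Now let $g\in G_1$ send a cell $C$ of the bank to $C'$. Suppose $Q$ is a set of $p-1$ other cells of the bank, all fixed pointwise by $g$. We claim:

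$(*)$ Some element of $G_1$ supported on $Q\cup\{C,C'\}$ agrees with $g$ on $C$.

Take $h\in G_1$ that is supported on $Q\cup\{C\}$ and cycles those cells. The commutator $ghg^{-1}h^{-1}$ has the required support. For $x\in C$, the point $h^{-1}x$ lies in a cell of $Q$ and is fixed by $g^{-1}$. The commutator thus sends $x$ to $gx$.

*Local maps.* Call a bijection between two cells of the bank *local* if it is the restriction of an element of $G_1$ supported on at most $p+1$ cells of the bank. The two cells may coincide.

Identities and inverses of local maps are local. A composite of two local maps is induced by an element supported on at most $2p+2$ cells. Since $D\ge3p+2$, we can apply $(*)$, so the composite is local too. The $p$-cycles give a local map between any two cells. Conjugation by $G_1$ preserves locality.

Fix a cell $C_0$, and let $H$ be the group of local maps from $C_0$ to itself. Two colored cells have the same *type* if a local map carries one to the other. Over $q$ letters there are $k_q(H)$ types. The *histogram* of a bank coloring counts its cells of each type. Elements supported on at most $p+1$ cells of the bank preserve this histogram.

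*Three letters.* Reserve $2p+1$ cells as workspace. Let $z,z'$ be colorings with the same histogram. We transform $z$ until it agrees with $z'$ outside the workspace, one cell at a time.

Let $C'$ be the next cell to process. The processed cells already agree, and the histograms are equal. Hence some unprocessed cell $C$, possibly in the workspace, has the type under $z$ that $C'$ has under $z'$. Choose a local map carrying the first coloring to the second, induced by an element $g$ supported on at most $p+1$ cells.

At least $p-1$ workspace cells differ from $C$ and are fixed pointwise by $g$. Apply the element given by $(*)$ for those cells. It corrects $C'$, preserves the histogram, and leaves every processed cell unchanged.

Each histogram therefore accounts for at most $3^{(2p+1)b}=2^{O(L^6)}$ orbits. There are at most $(D+1)^{k_3(H)}$ histograms, which proves (6).

*Two letters.* Put $\kappa=k_2(H)$. Since conjugation preserves locality, $G_1$ permutes the $\kappa$ types. The permutation induced by $g$ is determined by one permutation of $C_0$: restrict $g$ to $C_0$ and follow it by a local map back to $C_0$. At most $b!$ permutations of types occur. Every histogram is realized, so
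$$K^2\ge k_2(G_1)\ge\binom{D+\kappa-1}{\kappa-1}\Big/\,b!.$$
Let $j=\min\{\kappa-1,\lfloor D^{1/3}\rfloor\}$. We have $j\ge b$, because $\kappa\ge b+1$ and $b\le L^2\le D^{1/3}$. Therefore
$$K^2\ge\frac{(D/j)^j}{j^j}\ge D^{j/3}.$$
Thus $j\le6L/\log D<\lfloor D^{1/3}\rfloor$. It follows that $j=\kappa-1$, which proves (5). ∎

### 6.3 The Recurrence Keeps a Fractional Deficit

Two estimates finish the argument. The first reduces $K$ to $\log K$. The second shows that the growth starts below a full exponential.

**Lemma 6.3 (Two Bounds on the Readings).** For all sufficiently large $K$, with $L=\log K$,
$$\log M(K)\le L^{10}M(L)\qquad\text{and}\qquad\log M(K)\le2^{O(\sqrt L)}.$$

*Proof.* At most $L^5+L^9$ inputs lie outside the large banks. The subgroups supported on different large banks form a direct product inside $G$. We may therefore bound $\log k_3(G)$ by $O(L^9)$ plus the sum of the logarithms of their orbit counts.

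A bank has $D+1\le K$, so by (6) it contributes at most $L\,k_3(H)+O(L^6)$. Equation (5) gives $k_2(H)\le L$, and hence $k_3(H)\le M(L)$. Summing over at most $L$ banks proves the first bound.

For the second, a bank with $\log D\le\sqrt L$ has at most $L^22^{\sqrt L}$ inputs. Counting all its colorings gives a contribution of $2^{O(\sqrt L)}$. If instead $\log D>\sqrt L$, then (5) gives $b\le k_2(H)-1\le6\sqrt L$. Thus $k_3(H)\le3^{6\sqrt L}$, and (6) gives a contribution of the same form. ∎

*Proof of the upper bound in Theorem 4.1.* Symmetric groups show that $M(x)\ge x$ for $x\ge3$. Put $\Phi(x)=M(x)^{12}$. By Lemma 6.3, there is $x_0\ge12$ such that every $x\ge x_0$ satisfies
$$\log\Phi(2^x)\le12x^{10}M(x)\le\Phi(x)\qquad\text{and}\qquad\Phi(x)\le2^{x/2}.\tag{7}$$
Define
$$\beta=1-\min_{x_0\le x\le2^{x_0}}\bigl(\lambda(x)-\lambda(x/2)\bigr).$$
The function being minimized is continuous and positive, so $\beta<1$. The second inequality in (7) gives $\Phi(x)\le E_\beta(x)$ on this interval. Whenever that bound holds at $x$, the first inequality gives
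$$\Phi(2^x)\le2^{\Phi(x)}\le2^{E_\beta(x)}=E_\beta(2^x).$$
Repeated exponentiation of the interval covers $[x_0,\infty)$. Hence $M(K)\le E_\beta(K)$ for all $K\ge x_0$. ∎

*Proof of Theorem 4.2(1).* An orbit table has $k_2(G)\le\Lambda$, so $k_3(G)\le E_\beta(\Lambda)$ for large $\Lambda$. Proposition 3.3 runs in time polynomial in this quantity. Lemma 2.3 absorbs the polynomial into any larger order $\theta$. ∎

## 7 Open Problems

First, our constants $\alpha$ and $\beta$ are not optimized, and their values depend on the interpolation chosen for $\lambda$. We do not know whether $\lambda(M(K))-\lambda(K)$ converges.

Second, the lower-bound groups are intransitive and have slowly increasing nesting depth. It would be useful to identify broad families of groups for which $k_3$ is polynomial in $k_2$.

Third, the computational lower bound concerns a proposed interface. Trying one interface from each orbit gives the same upper bound for choosing an interface within a budget. We have not proved a corresponding lower bound for that choice.

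## 8 Conclusion

For Boolean inputs, one row per state orbit is enough to check preservation and minimize the retained inputs in polynomial time, whatever the permutation group. Coverage, decisiveness, and some-observation sufficiency concern partial readings, and the worst-case number of these is fractional-exponential in the number of rows. Unless $\mathsf{NP}\subseteq\mathsf{SUBEXP}$, no algorithm for those three audits avoids growth of that kind.

## References

[1] T. Simas. Less Is Harder Than More: Proving Unnecessary Complexity. arXiv:2603.14689, 2026.

[2] B. Schmalz. Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen. *Bayreuther Mathematische Schriften* 31, 1990.

[3] Á. Seress. *Permutation Group Algorithms*. Cambridge University Press, 2003.

[4] P. Clote and E. Kranakis. Boolean functions, invariance groups, and parallel complexity. *SIAM Journal on Computing* 20, 1991.

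[5] L. Babai, R. Beals, and P. Takácsi-Nagy. Symmetry and complexity. *STOC*, 1992.

[6] L. Babai and L. Pyber. Permutation groups without exponentially many orbits on the power set. *Journal of Combinatorial Theory, Series A* 66, 1994.

[7] J. D. Dixon and B. Mortimer. *Permutation Groups*. Springer, 1996.

[8] M. Niepert and G. Van den Broeck. Tractability through exchangeability: A new perspective on efficient probabilistic inference. *AAAI*, 2014.

[9] S. Holtzen, T. Millstein, and G. Van den Broeck. Generating and sampling orbits for lifted probabilistic inference. *UAI*, 2019.

[10] R. P. Stanley. Quotients of Peck posets. *Order* 1, 1984.

[11] W. H. Kautz and R. C. Singleton. Nonrandom binary superimposed codes. *IEEE Transactions on Information Theory* 10, 1964.

[12] G. Szekeres. Fractional iteration of exponentially growing functions. *Journal of the Australian Mathematical Society* 2, 1962.

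[13] P. B. Miltersen, N. V. Vinodchandran, and O. Watanabe. Super-polynomial versus half-exponential circuit size in the exponential hierarchy. *COCOON*, 1999.

[14] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is Dead, Long Live SH. arXiv:2611.02650, 2026.

[15] A. Maróti. On the orders of primitive groups. *Journal of Algebra* 258, 2002.

[16] L. L. Scott. Representations in characteristic $p$. In *The Santa Cruz Conference on Finite Groups*, Proceedings of Symposia in Pure Mathematics 37, 1980.
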